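# The Price of Anonymity in Weighted Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In weighted group testing, a query draws an element of a chosen pool with probability proportional to its weight, and reports the name and the weight of that element. Acharya, Canonne and Kamath estimated the total weight of $n$ elements within a factor $1\pm\varepsilon$ using $\tilde O(\log^3 n/\varepsilon^2)$ adaptive queries, and asked for the exact complexity. A classical group test, however, names nobody. We determine the worst-case adaptive complexity when a query reports the exact weight but only $b$ bits about the name, for every $0\le b\le\lceil\log n\rceil$. For large $n$, $\varepsilon\le 1/100$ and success probability $2/3$, it is**

$$\Theta\left(\min\left\{n,\ \left(\frac{\log n}{\varepsilon\,(b+\log\log n)}\right)^{2/3}+\log\log n+\frac1{\varepsilon^2}\right\}\right).$$

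**Thus, for constant $\varepsilon$ and no names at all, $\Theta((\log n/\log\log n)^{2/3})$ queries are necessary and sufficient. This is exponentially more than with full names, or with weights in $\{0,1\}$.**

Keywords: Group testing, Conditional sampling, Sum estimation, Lower bounds

## I. Introduction

Group testing goes back to Dorfman [1], who proposed screening blood samples in pools. A universe of $n$ elements contains an unknown set of defectives. A test reveals whether a pool contains a defective, without saying which. If one only wants the number of defectives within a factor $1\pm\varepsilon$, then $O(\log\log n+1/\varepsilon^2)$ adaptive tests are enough [2, 3].

Acharya, Canonne and Kamath [4] extended this problem to arbitrary weights $w_i\ge0$, the goal being to estimate their sum $W$. Their *labelled conditional query* draws an element of the pool in proportion to its weight and returns the pair $(i,w_i)$. They gave an upper bound of $\tilde O(\log^3n/\varepsilon^2)$ and a lower bound of $\Omega(\sqrt{\log\log n})$, and left the exact complexity open.

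This extension makes two changes at once: the weights become arbitrary, and the test now names an element. We separate the two, and ask how far the result of [4] can be improved both in the number of queries and in their strength. In a *$b$-bit query*, the experimenter gives each element of the pool a tag of $b$ bits, and learns only the weight and the tag of the element drawn. For $b=\lceil\log n\rceil$ this is the query of [4]. For $b=0$ we call it *anonymous*. On weights in $\{0,1\}$, an anonymous query is exactly Dorfman's test.

*Theorem 1:* For all sufficiently large $n$, all $0<\varepsilon\le1/100$ and all integers $0\le b\le\lceil\log n\rceil$, the worst-case number of adaptive $b$-bit queries needed to estimate $W$ within $1\pm\varepsilon$ with probability $2/3$ is

$$\Theta\left(\min\left\{n,\ \left(\frac{\log n}{\varepsilon\,(b+\log\log n)}\right)^{2/3}+\log\log n+\frac1{\varepsilon^2}\right\}\right).$$

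The implied constants are absolute.

Three consequences are worth noting.

- For constant $\varepsilon$, the anonymous problem has complexity $\Theta((\log n/\log\log n)^{2/3})$. The bound of [4] can therefore be made sublogarithmic without using names, but weights make the problem exponentially harder than counting defectives.
- For constant $\varepsilon$, $O(\log\log n)$ queries suffice if and only if $b=\Omega(\log n/(\log\log n)^{3/2})$.
- With full names the complexity is $\Theta(\min\{n,\log\log n+1/\varepsilon^2\})$, which answers the question of [4].

*Relation with previous work:* Weighted group testing is a labelled form of conditional sampling [5, 6]. The best earlier upper bound that we know for general weights follows from Adar, Fischer and Levi [7]. They estimate the probability $w_i/W$ of a sampled element with $O(\log\log n)+\tilde O(1/\varepsilon^4)$ conditional samples in expectation, and the label $w_i$ then gives $W$. Their algorithm places the sampled element in later pools, so it needs names.

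Lower bounds of order $\log\log n$ are known for estimating the mass of an element [7] and the support size [8] from conditional samples. We know of no earlier adaptive lower bound for our problem that grows faster with $n$, even for $b=0$. Ron and Tsur [9] compared group tests with named samples for weights in $\{0,1\}$. They conjectured that names give no significant speedup when all pools are allowed. Theorem 1 shows that the weighted analogue of this statement is false. Sum estimation has also been studied without conditioning [10], and non-adaptively for monotone weights [11]. Tests that return a value but no name appear in tropical group testing [12], where the goal is to identify the defectives.

We borrow several ideas. Dividing a weight by a random sampling rate is the basis of priority sampling [13] and precision sampling [14]. Products of estimated ratios are used in [4, 9], and we control ours by its second moment, as in [15]. Weighing one element against a random pool is the approach of [7], and we remove bias by random truncation, as in [16]. Our main lower bound replaces the oracle by an idealized one, a device used in [6]. Like the bound for prefix queries in [17], it lets a small discrepancy accumulate over $\log n$ scales.

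*Motivation:* The application proposed in [4] is to estimate the volume of infected traffic at a network hub. A monitor may be allowed to filter traffic by client and to read the length of a sampled transmission, yet be forbidden to see its sender. Likewise, a laboratory may have far fewer barcodes than specimens. Theorem 1 gives the cost of such restrictions. The hard inputs are simple: independent weights with a power-law tail.

*Organization:* Sections II and III contain the model and some basic tools. Section IV obtains a rough estimate of $W$, which Section V refines into the optimal algorithm. Section VI proves the lower bounds, and can be read directly after Section II.

## II. Problem Statement

Each element $i\in[n]$ has an unknown weight $w_i\ge0$. Write $W_T=\sum_{i\in T}w_i$ and $W=W_{[n]}$. When $W_T>0$, let $D_T$ be the distribution $D_T(i)=w_i/W_T$ on $T$.

A $b$-bit query consists of a pool $T\subseteq[n]$ and a tag function $h:T\to\{0,1\}^b$. The oracle

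- draws $I\sim D_T$ with fresh randomness (uniformly from $T$ if $W_T=0$), and
- returns $(w_I,h(I))$.

An empty pool returns weight $0$. The algorithm may be randomized, and may choose each pool and tag function after seeing the earlier answers. For every $w$, it must output $\hat W\in[(1-\varepsilon)W,(1+\varepsilon)W]$ with probability at least $2/3$.

Logarithms are binary. Throughout, $n$, $\varepsilon$ and $b$ are as in Theorem 1, and

$$L=\log n,\qquad s=b+\log L,\qquad K=\Big(\frac{L}{\varepsilon s}\Big)^{2/3},\qquad q=K+\log L+\frac1{\varepsilon^2}.$$

Note that $1\le s\le2L$. Theorem 1 says that the complexity is $\Theta(\min\{n,q\})$. Terms written $o(1)$ vanish as $n\to\infty$, uniformly in $\varepsilon$, $b$ and $w$.

## III. Preliminaries

We use two known results.

*Lemma 2 (DKW inequality [18]):* The empirical distribution function of $r$ independent samples of a real random variable is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2r\delta^2}$.

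*Lemma 3 (Noisy binary search [19]):* Let $f:\{0,\dots,m\}\to\{0,1\}$ be non-decreasing, with $m\ge2$ and $f(m)=1$. Suppose each evaluation of $f$ is independently correct with probability at least $2/3$. Then $O(\log m)$ evaluations find the least $t$ with $f(t)=1$, with probability at least $0.99$.

For $p>0$, a *pool of rate $p$ in $V$* contains each element of $V$ independently with probability $\min\{p,1\}$. By default, $V=[n]$.

*Lemma 4:* Let $R$ be a pool of rate $p\le1$ in $V$, and let $I$ be the element drawn by a query to $R$. For every $i\in V$ with $w_i>0$:

(a) $\displaystyle \Pr[I=i]=pw_i\,\mathbb E\Big[\frac1{w_i+W_{R\setminus\{i\}}}\Big]\ge\frac{pw_i}{w_i+p(W_V-w_i)}$;

(b) $\mathbb E[W_{R\setminus\{i\}}\mid I=i]\le p(W_V-w_i)$.

*Proof:* The equality holds because $R\setminus\{i\}$ is independent of the event $i\in R$, and the inequality in (a) is Jensen's. Conditioning on $I=i$ reweights the law of $W_{R\setminus\{i\}}$ by the decreasing function $x\mapsto1/(w_i+x)$. This cannot increase its mean, which gives (b). ∎

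## IV. Warmup: a rough estimate from anonymous queries

Let $\mathcal P$ be a finite set of rates. A *probe* picks $p\in\mathcal P$ uniformly, and queries a fresh pool of rate $p$ with independent uniform tags. Its *score* is the returned weight divided by $p$.

*Lemma 5:* Consider a probe in a universe $V$ of total weight $M>0$.

(a) For $t>0$, the score exceeds $tM$ with probability at most $1/t$.

(b) Let $Q\ge2$, and let $B\subseteq V$ consist of elements of positive weight. Suppose that, for each $i\in B$, the set $\mathcal P$ contains all powers of two in $[w_i/M,Qw_i/M]$. Then the probe draws an element of $B$ and has score at least $M/Q$ with probability at least
$$\frac{W_B}{2M}\cdot\frac{\lfloor\log Q\rfloor}{|\mathcal P|}.$$

*Proof:* At most $1/(tp)$ elements weigh more than $tpM$, and each is in the pool with probability at most $p$. This proves (a).

For (b), fix $i\in B$. Its interval contains at least $\lfloor\log Q\rfloor$ rates of $\mathcal P$. At each of them, $i$ is drawn with probability at least $w_i/(2M)$. This follows from Lemma 4(a) if $p\le1$, and is immediate if $p>1$. The score is then $w_i/p\ge M/Q$. Now sum over $i$. ∎

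*Corollary 6:* Let $W>0$ and $\Gamma\ge2$. With $k=O(1+L/\log\Gamma)$ anonymous queries, one can find $\tilde W\in[W/\Gamma,\Gamma W]$ with probability at least $0.99-k/\Gamma$.

*Proof:* Let $\mathcal P$ be the powers of two in $[1/(2n),\Gamma]$, and output the largest score among $k$ probes, ignoring tags. Apply Lemma 5 with $t=Q=\Gamma$ and $B=\{i:w_i\ge W/(2n)\}$, for which $W_B\ge W/2$. ∎

## V. An $O(K+\log\log n+1/\varepsilon^2)$-query algorithm

With names, one sample provides an element of known weight, against which other pools can be weighed. Without names, such a reference has to be manufactured. We look for a lucky pool in which the element drawn carries a noticeable share of the weight, and then discard the rest of that pool.

If a constant fraction of the weight lies within $\lambda$ consecutive binary scales, about $\lambda/s$ probes find a lucky pool. If the weight is more spread out, we descend through the scales, $\lambda$ at a time, estimating the fraction of weight that survives each step. After $O(1+L/\lambda)$ steps we must reach a band that holds a constant fraction of what is left. The descent costs about $(L/\lambda)^2/\varepsilon^2$ queries, and balancing the two costs gives $K$.

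### A. Isolating an element

If a set $A$ contains an element of weight $a>0$, call $u=W_A/a-1$ its *impurity*.

*Lemma 7:* Given $A$, $a$ and an integer $\ell\ge1$, one can find a subset of $A$ that contains an element of weight $a$ and has expected impurity at most $2^{-\ell}u$. The expected number of anonymous queries is at most $2\ell+2u$.

*Proof:* In one round, query fresh pools of rate $1/2$ in $A$ until the answer equals $a$, and replace $A$ by that pool. By Lemma 4(a), each attempt succeeds with probability at least $1/(2+u)$. By Lemma 4(b), applied to whichever element of weight $a$ was drawn, the new impurity has expectation at most $u/2$. Hence $\ell$ rounds cost at most $\sum_{t=0}^{\ell-1}(2+2^{-t}u)$ queries in expectation. ∎

### B. Weighing against an isolated element

Define
$$W_{\le a}=\sum_{i:\,w_i\le a}w_i,\qquad F(a)=\sum_i\min\{w_i,a\}.$$
Anonymity causes two difficulties here. We cannot remove a heavy element from a pool after seeing it, and we cannot tell the reference from other elements of the same weight.

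*Lemma 8:* Suppose we are given $a>0$ and a set $A$ with exactly one element of positive weight, that weight being $a$. Then $O(\log L+1/\varepsilon^2)$ anonymous queries estimate $W_{\le a}$ within an additive $O(\varepsilon F(a))$, with probability at least $0.95$. Every pool used either contains $A$ or avoids it.

*Proof:* Rescale so that $a=1$. Let $U=[n]\setminus A$ and $\Psi=F(1)-1=\sum_{i\in U}\min\{w_i,1\}$. For a pool $R$ of rate $p\le1/2$ in $U$, put
$$X=\sum_{i\in R:\,w_i<1}w_i,\qquad H=W_R-X,\qquad Y=\sum_{i\in R}\min\{w_i,1\}.$$
Then $\mathbb EY=p\Psi$ and $\operatorname{Var}Y\le p\Psi$.

*Choosing the rate.* A *trial* draws $R$ and queries both $R$ and $R\cup A$. It is *positive* if the first answer is at least $1$ or the second is less than $1$. Given $R$, these two events have probabilities $H/(X+H)$ (zero if $H=0$) and $X/(1+X+H)$. Their sum is at most $Y$. If $Y\ge1$, then $X+H\ge1$ and one of them is at least $1/3$.

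So a trial is positive with probability at most $1/10$ when $p\Psi\le1/10$. By Chebyshev's inequality, it is positive with probability at least $1/4$ when $p\Psi\ge10$. In either case, $O(1)$ trials decide whether $p\Psi<1$ with probability at least $2/3$.

Let $c=700$, pick $\xi\in[c]$ uniformly, and consider the rates $2^{-\xi-ct}$ for $0\le t\le\lceil L\rceil$. The smallest has $p\Psi<1$. At most seven powers of two satisfy $1/10<p\Psi<10$, so with probability at least $0.99$ none of them is on the list. Lemma 3 then finds the largest listed rate with $p\Psi<1$, using $O(\log L)$ queries. This rate satisfies
$$p\le1/2,\qquad p\Psi<1,\qquad 1/p\le2^cF(1).$$
In particular $\mathbb Ee^Y\le e^{(e-1)p\Psi}<e^2$, so every fixed moment of $Y$ is $O(1)$.

*Estimation.* Among the elements of $U$, let $N_1$ count those of weight at least $1$, and $N_2$ those of weight more than $1$. Let $S$ be the total weight of those of weight less than $1$. Then
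$$W_{\le1}=1+S+N_1-N_2.$$

Draw $R$ and an independent integer $Z\ge1$ with $\Pr[Z\ge t]=t^{-2}$, and query $R$ a total of $Z$ times. View the answers as the start of an infinite sequence, independent of $Z$. Let $\tau_1$ be the position of the first answer that is at least $1$, and $\tau_2$ that of the first answer above $1$. For $k=1,2$ we can compute
$$\zeta_k=\begin{cases}1-\tau_k^2&\text{if }\tau_k\le Z,\\1&\text{otherwise.}\end{cases}$$
Let $E_k$ be the event that $R$ avoids all the elements counted by $N_k$. On $E_k$ we have $\zeta_k=1$. Outside $E_k$, and given $R$, the variable $\tau_k$ is geometric with success probability at least $1/(1+Y)$. Therefore
$$\mathbb E[\zeta_k\mid R]=\mathbf 1_{E_k},\qquad \mathbb E[\zeta_k^2\mid R]\le1+2(1+Y)^2.$$

Next, query $R\cup A$ until an answer is at least $1$, and let $\nu$ be the number of earlier answers. Given $R$, the variable $\nu$ is independent of $\zeta_1$. It has mean $X/(1+H)$ and second moment at most $2(1+Y)^2$. On $E_1$ we have $H=0$, and $X$ is independent of $E_1$. Hence
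$$\mathbb E\zeta_k=(1-p)^{N_k}\ge\tfrac14,\qquad \mathbb E[\zeta_1\nu]=(1-p)^{N_1}\,pS.$$

The variables $\zeta_1$, $\zeta_2$ and $\zeta_1\nu$ have variance $O(1)$ and cost $O(1)$ queries in expectation. Averaging $O(1/\varepsilon^2)$ independent copies gives all three means within $\pm\varepsilon$, with probability at least $0.99$. Since $|\ln(1-p)|\ge p$ and $pS<1$, we recover $N_1$, $N_2$ and $S$ within $O(\varepsilon/p)=O(\varepsilon F(1))$. Finally, Markov's inequality turns the expected cost into a worst-case bound, at the price of a further failure probability $0.01$. ∎

### C. The algorithm

*Theorem 9 (Main upper bound):* There is an algorithm that makes $O(\min\{n,q\})$ adaptive $b$-bit queries and, for all non-negative weights, estimates $W$ within $1\pm\varepsilon$ with probability at least $2/3$.

Set
$$\lambda=\big\lceil(L^2s/\varepsilon^2)^{1/3}\big\rceil,\qquad\Lambda=2^\lambda,\qquad J=\lceil2L/\lambda\rceil+3.$$
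Then $s\le\lambda$, and both $L$ and $1/\varepsilon$ are at most $\lambda^{3/2}$. It follows that
$$\lambda/s=O(q),\qquad J^2/\varepsilon^2=O(q),\qquad q=\Lambda^{o(1)},\qquad3^J=\Lambda^{o(1)}.\tag{1}$$
Below, $C$ is a large absolute constant. Tags are used only in Step 3.

**Algorithm 1** DESCEND-ISOLATE-WEIGH

1. Query $[n]$, and return $0$ if the answer is $0$. Otherwise obtain $\tilde W$ from Corollary 6 with $\Gamma=\Lambda^{1/20}$. For integers $j$, put $\theta_j=\tilde W\Lambda^{1-j}$ and $p_j=\Lambda^{3/2-j}$. A *level-$j$ sample* is obtained by querying fresh pools of rate $p_j$ until the returned weight is at most $\theta_j$.
2. For $j=0,1,\dots$, take $r=\lceil CJ/\varepsilon^2\rceil$ level-$j$ samples, and let $\hat\rho_j$ be the fraction of them that are at most $\theta_{j+1}$. Stop at the first $j$ with $\hat\rho_j<1/2$. Let $\theta^*$ be the least value at which the empirical distribution function of this level reaches $1/2$.
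3. Make $\lceil C\lambda/s\rceil$ probes, with $\mathcal P$ the powers of two in $[p_{j+2},p_{j-1}]$. Among those that return a weight in $[\theta^*,\theta_j]$, take the first with the largest score. Let $a$ be its weight, and let $A$ be the elements of its pool that carry the returned tag.
4. Shrink $A$ using Lemma 7, with $\ell=\lceil4\log q\rceil$.
5. Run the procedure of Lemma 8 on $(A,a)$, obtaining $\hat W_{\le a}$.
6. Take $\lceil C/\varepsilon^2\rceil$ fresh level-$j$ samples, and let $\hat\sigma$ be the fraction of them that are at most $a$. Return $\hat W=\hat W_{\le a}\big/\big(\hat\sigma\prod_{t=0}^{j-1}\hat\rho_t\big)$.

*Proof of Theorem 9:* Querying all singletons gives $W$ exactly with $n$ queries. It is therefore enough to show that Algorithm 1 achieves relative error $O(\varepsilon)$ with $O(q)$ queries, and then to rescale $\varepsilon$. Assume $W>0$.

*Correctness:* Except with probability $0.01+o(1)$, we have $\Lambda^{-1/20}\le\tilde W/W\le\Lambda^{1/20}$. Fix such a $\tilde W$. Let $V_j=\{i:w_i\le\theta_j\}$, $M_j=W_{V_j}$ and $\rho_j=M_{j+1}/M_j$. For $j\le0$ we have $V_j=[n]$. At most $W/\theta_{j-1}$ elements lie outside $V_{j-1}$. So, for every $j$, a pool $R$ of rate at most $p_j$ satisfies
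$$\Pr[R\not\subseteq V_{j-1}]\le p_jW/\theta_{j-1}\le\Lambda^{-0.45}.\tag{2}$$

Call $j\ge0$ *reachable* if $\rho_t\ge1/3$ for all $0\le t<j$. For such $j$,
$$3^{-j}W\le M_j\le n\theta_j\le n\Lambda^{1.05-j}W,$$
which forces $j<J$. By (1), every reachable $j$ thus satisfies
$$M_j\ge\Lambda^{-1/20}W\ge\Lambda^{-1/10}\tilde W,\qquad M_{j-1}\le3M_j,\qquad M_{j-2}\le9M_j.\tag{3}$$

*Level samples.* Let $\eta=\Lambda^{-1/10}$. We claim that, for reachable $j$, a level-$j$ sample costs at most $4$ queries in expectation, and is within total variation distance $O(\eta)$ of the weight of a draw from $D_{V_j}$.

For $j\le1$ the pool is $[n]$, and the claim is clear. Otherwise $p_j<1$. Let $R$ be the pool, and put
$$m=p_jM_j\ge\Lambda^{0.4}\theta_j,\qquad \kappa=\mathbb E\Big[\frac m{\theta_j+W_R}\Big].$$
By the equality in Lemma 4(a), each $i\in V_j$ is drawn with probability at least $\kappa D_{V_j}(i)$. Given $R\subseteq V_{j-1}$, the mean of $W_R$ is at most $3m$. So (2) and Jensen's inequality give
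$$\kappa\ge(1-\Lambda^{-0.45})\frac{m}{\theta_j+3m}\ge\frac14.$$

The variable $X=W_{R\cap V_j}$ has mean $m$ and variance at most $\theta_jm$. Hence $|X-m|\le\eta m$ except with probability at most $\eta$. When this holds, $\theta_j\le\eta W_R$, and so $X/W_R\le(1+\eta)^2m/(\theta_j+W_R)$. An answer is therefore accepted with probability between $\kappa$ and $(1+\eta)^2\kappa+\eta$. Given acceptance, each $i\in V_j$ has probability at least $(1-O(\eta))D_{V_j}(i)$. This proves the claim.

Since $q\eta=o(1)$, we may treat any $O(q)$ samples at reachable levels as exact, at a cost of $o(1)$ in the success probability.

*Step 2.* Imagine that $r$ samples are drawn in advance at every reachable level. By Lemma 2, all the empirical distribution functions are accurate within $1/10$, except with probability $2Je^{-r/50}\le0.01$. The algorithm then leaves a level $t$ only if $\rho_t\ge2/5$, so it stops at a reachable level.

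As $j$ ranges over the reachable levels, $\Pi_j=\prod_{t=0}^{j-1}\hat\rho_t/\rho_t$ is a martingale with $\mathbb E\Pi_j^2\le(1+2/r)^J$. By Kolmogorov's maximal inequality,
$$|\Pi_j-1|\le\varepsilon\quad\text{for all reachable }j,\tag{4}$$
except with probability $O(J/(r\varepsilon^2))\le0.01$.

From now on, $j$ is the stopping level. Since $\hat\rho_j<1/2$, we have $\theta^*>\theta_{j+1}$. Let $B=\{i:\theta^*\le w_i\le\theta_j\}$. The accuracy of the empirical distribution gives
$$W_{\le\theta^*}\ge\tfrac25M_j,\qquad W_B\ge\tfrac25M_j.\tag{5}$$

*Step 3.* By (1) and (2), with probability $1-o(1)$ all pools of this step lie in $V_{j-2}$. We may thus analyze them as pools drawn in $V_{j-2}$, whose total weight is $M=M_{j-2}$.

Let $Q=\max\{2^b,\sqrt L\}$, so that $s/3\le\log Q\le s\le\lambda$. For $i\in B$, (3) gives
$$p_{j+2}\le\Lambda^{-j-0.05}\le w_i/M,\qquad Qw_i/M\le\Lambda^{2.1-j}\le p_{j-1}.$$
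Also $|\mathcal P|\le3\lambda+1$ and $W_B\ge2M/45$. By Lemma 5(b), each probe draws from $B$ and has score at least $M/Q$ with probability $\Omega(s/\lambda)$. So, with probability at least $0.99$, the chosen probe exists and its rate $p$ satisfies $pM\le Qa$.

Condition on the rate and the drawn element of every probe. These determine which probe is chosen, and the tags remain independent and uniform. By Lemma 4(b),
$$\mathbb E[W_A-a]\le2^{-b}pM\le2^{-b}Qa\le qa.$$
For the last inequality, either $Q=2^b$, or $s\le\frac32\log L$ and then $Q=\sqrt L\le K$. So $A$ has impurity at most $100q$ with probability at least $0.99$.

*Steps 4–6.* After Step 4 the expected impurity is at most $100q^{-3}$. With probability $1-o(1)$, the impurity $u$ is thus at most $q^{-2}$.

Keep one element of weight $a$ in $A$, and imagine setting all other weights in $A$ to zero. This changes the law of each answer in Step 5 by at most $u$ in total variation, and the law of the whole step by $O(qu)=o(1)$. It changes $W_{\le a}$ by at most $ua\le\varepsilon F(a)$, and it does not increase $F(a)$. By Lemma 8, $|\hat W_{\le a}-W_{\le a}|=O(\varepsilon F(a))$ with probability at least $0.95-o(1)$.

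Since $\theta^*\le a\le\theta_j$, (3) and (5) give
$$F(a)\le M_{j-1}+\frac{aW}{\theta_{j-1}}\le3M_j+\frac W\Lambda\le4M_j\le10W_{\le a}.$$
So $\hat W_{\le a}$ has relative error $O(\varepsilon)$. With probability at least $0.99$, the same holds for $\hat\sigma$ as an estimate of $\sigma=W_{\le a}/M_j\ge2/5$. Finally,
$$W=\frac{W_{\le a}}{\sigma\prod_{t=0}^{j-1}\rho_t},$$
and so (4) yields $\hat W=(1\pm O(\varepsilon))W$. The failure probabilities add up to at most $0.11+o(1)$.

*Query complexity:* Until one of the failures above occurs, the six steps have expected costs
$$O(J),\quad O(J^2/\varepsilon^2),\quad O(\lambda/s),\quad O(q),\quad O(\log L+1/\varepsilon^2),\quad O(1/\varepsilon^2).$$
By (1), the total is $O(q)$. We abort if a step is undefined, or if the number of queries exceeds a large constant times $q$. By Markov's inequality, the success probability stays above $2/3$. ∎

## VI. Lower bounds and discussion

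We first prove the term $K$, which is the cost of withholding names. We then prove the two other terms, which persist with full names.

### A. The main lower bound

*Theorem 10 (Main lower bound):* There is an absolute constant $C_0$ such that, if $K\ge C_0/\varepsilon^2$, then estimating $W$ within $1\pm\varepsilon$ with probability $2/3$ requires $\Omega(K)$ adaptive $b$-bit queries. This holds even if all weights are promised to be integers in $[1,n^2]$.

The idea is to spread the weight over all binary scales, so that the total weight up to $2^j$ grows by a factor $1+\gamma$ with each $j$. No single element then matters much in a typical pool. Except with probability about $\gamma s$ per query, the answers follow a law that depends on the input only through $\gamma$. To estimate $W$ from such answers, one must learn $\gamma$ within about $\varepsilon/L$, which takes $(\gamma L/\varepsilon)^2$ of them. We choose $\gamma$ so that this equals $1/(\gamma s)$.

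*The construction.* For $0<\gamma\le1/3$, put $\beta=(1+\gamma)/2$. Let $\mu_\gamma$ be the distribution on $\{1,2,4,\dots\}$ with
$$\Pr[w>2^j]=\gamma\beta^j\qquad(j\ge0).$$
Thus $\Pr[w=1]=1-\gamma$, and $2^j\Pr[w=2^j]=\gamma(1-\gamma)(1+\gamma)^{j-1}$ for $j\ge1$. Summing,
$$\mathbb E\big[w\,\mathbf 1_{w\le2^j}\big]=(1-\gamma)(1+\gamma)^j.\tag{6}$$
We draw the $n$ weights independently from $\mu_\gamma$. For a pool of size $m\ge1$, define
$$d_\gamma(m)=\Big\lceil\frac{\log m}{\log(1/\beta)}\Big\rceil,\qquad Z_\gamma(m)=m(1-\gamma)(1+\gamma)^{d_\gamma(m)}.$$

The *ideal oracle* $\mathcal I_\gamma$ has no weights and no memory. On a query $(T,h)$ with $|T|=m$, it returns
$$\big(2^{\max\{d_\gamma(m)-G,\,0\}},\ h(U)\big).$$
Here $U$ is uniform in $T$, and $G$ is an independent geometric variable with $\Pr[G\ge t]=(1+\gamma)^{-t}$ for $t=0,1,\dots$.

*Lemma 11:* Fix a query $(T,h)$ with $T\ne\emptyset$. Let $\delta_w(T,h)$ be the total variation distance between its answer under the weights $w$ and its answer under $\mathcal I_\gamma$. If $w\sim\mu_\gamma^n$, then
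$$\mathbb E_w\,\delta_w(T,h)=O\big(\gamma\,(b+\log(1/\gamma))\big).$$
Moreover, except with probability $O(\gamma\log(1/\gamma)/\varepsilon)$, all weights are at most $n^2$ and $|W/Z_\gamma(n)-1|\le\varepsilon$.

*Proof:* Write $m=|T|$, $d=d_\gamma(m)$ and $Z=Z_\gamma(m)$. Note that $1/2<m\beta^d\le1$. For $0\le j\le d$ and a tag $y$, let $X_{j,y}$ be the total weight of the elements of $T$ with weight $2^j$ and tag $y$, divided by $Z$. By (6), the vector $\mathbb EX$ is exactly the law of the ideal answer. Put $e=\|X-\mathbb EX\|_1$.

Except with probability $m\gamma\beta^d\le\gamma$, no weight in $T$ exceeds $2^d$. In that case $\|X\|_1=W_T/Z$ is within $e$ of $1$. The real answer then has law $X/\|X\|_1$, so
$$\delta_w(T,h)\le\tfrac12\big(\big|\|X\|_1-1\big|+e\big)\le e.$$
It remains to bound $\mathbb Ee$, which we do one scale at a time.

For $j=0$, consider a tag carried by $m_y$ elements. The number of these whose weight is not $1$ is non-negative with mean $\gamma m_y$, so its mean absolute deviation is at most $2\gamma m_y$. Scale $0$ thus contributes at most $2\gamma m/Z\le3\gamma$.

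For $1\le j\le d$, we have $\sum_y\mathbb EX_{j,y}=\gamma(1+\gamma)^{j-1-d}\le\gamma$. Since $\beta\le2/3$, the expected number of elements of $T$ with weight $2^j$ is
$$n_j=\gamma\,\frac{1-\beta}{\beta}\,m\beta^j\ge\frac\gamma4\Big(\frac32\Big)^{d-j}.$$
These elements split by tag into at most $2^b$ binomial counts. Each count has mean absolute deviation at most the square root of its mean, and at most twice its mean. By Cauchy–Schwarz, the deviations sum to at most $\min\{2n_j,\sqrt{2^bn_j}\}$. So scale $j$ contributes at most $\gamma\min\{2,\sqrt{2^b/n_j}\}$. Altogether,
$$\mathbb Ee\le3\gamma+\gamma\sum_{t\ge0}\min\Big\{2,\ \sqrt{2^{b+2}/\gamma}\,\Big(\frac23\Big)^{t/2}\Big\}=O\big(\gamma\,(b+\log(1/\gamma))\big).$$

For the last assertion, take $T=[n]$ and $b=0$, and apply Markov's inequality to $e$. Here $2^d\le2n^{1/\log(3/2)}\le n^2$. ∎

Adaptive pools may overlap in arbitrary ways, and they depend on the weights. The next lemma avoids any analysis of this dependence, by measuring the error along the ideal run.

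*Lemma 12:* For a deterministic algorithm making $k$ adaptive queries, the transcript under $w\sim\mu_\gamma^n$ and the transcript under $\mathcal I_\gamma$ are within total variation distance $O(k\gamma(b+\log(1/\gamma)))$.

*Proof:* Fix $w$, and couple the two runs optimally, one answer at a time. They differ with probability at most $\sum_{t=1}^k\mathbb E\,\delta_w(T_t,h_t)$, where $(T_t,h_t)$ is the $t$-th query of the ideal run. The law of that query does not depend on $w$. We may therefore average over $w$, exchange the two expectations, and apply Lemma 11. ∎

*Lemma 13:* Let $\gamma'=\gamma+\Delta\le1/3$, where $0<\Delta\le\min\{\gamma,1/L\}$. The transcripts of $k$ adaptive queries to $\mathcal I_\gamma$ and to $\mathcal I_{\gamma'}$ are within total variation distance $O(k\gamma+\sqrt k\,\Delta/\gamma)$.

*Proof:* Let $G$ and $G'$ be the geometric variables of the two oracles. For a pool of size $m\le n$, write $d=d_\gamma(m)$ and $d'=d_{\gamma'}(m)$. The function $1/\log(1/\beta)$ is increasing in $\gamma$ and has bounded derivative on $[0,1/3]$. Hence $0\le d'-d\le1+O(\Delta L)=O(1)$.

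Consider the intermediate oracle that uses $d$ and $G'$. Conditioned on $G'\ge d'-d$, the variable $d'-G'$ has the unconditional law of $d-G'$. So each answer of the intermediate oracle is within $\Pr[G'<d'-d]=O(\gamma)$ of the answer of $\mathcal I_{\gamma'}$. This accounts for the term $O(k\gamma)$.

The transcripts under $\mathcal I_\gamma$ and under the intermediate oracle are the same randomized function of $k$ independent copies of $G$ and of $G'$, respectively. These variables have success probabilities $v=\gamma/(1+\gamma)$ and $v'=\gamma'/(1+\gamma')$. In nats,
$$\mathrm{KL}(G\,\|\,G')=\frac{\mathrm{KL}(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(v'))}{v}\le\frac{(v-v')^2}{vv'(1-v')}\le\frac{\Delta^2}{\gamma^2}.$$
Pinsker's inequality gives the second term. ∎

*Proof of Theorem 10:* Set
$$\gamma=\frac1{Ks},\qquad\Delta=\frac{20\varepsilon}L,\qquad\gamma'=\gamma+\Delta.$$
Since $K^{3/2}=L/(\varepsilon s)$, we have $\Delta/\gamma=20/\sqrt K$. So Lemma 13 applies when $C_0$ is large. Also $K^{3/2}\le L/\varepsilon\le L\sqrt K$, which gives $K\le L$ and $1/\gamma\le2L^2$. Consequently
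$$\gamma\,(b+\log(1/\gamma))=O(\gamma s)=O(1/K),$$
and the same holds for $\gamma'$.

As $d_{\gamma'}(n)\ge d_\gamma(n)\ge L$,
$$\frac{Z_{\gamma'}(n)}{Z_\gamma(n)}\ge(1-2\Delta)\Big(1+\frac\Delta2\Big)^L\ge1+9\varepsilon>\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$
By Lemma 11, under either parameter the promise on the weights holds and $W$ is within $1\pm\varepsilon$ of the corresponding $Z$, except with probability $O(1/(K\varepsilon))\le0.01$. A correct algorithm therefore distinguishes $\mu_\gamma^n$ from $\mu_{\gamma'}^n$ with advantage at least $1/4$. We may fix its coins so as to preserve this advantage.

If it makes $k$ queries, Lemmas 12 and 13 bound the advantage by $O(k/K+\sqrt{k/K})$. Hence $k=\Omega(K)$. ∎

### B. The two remaining terms

The following bounds are essentially known. See [4] for the random-set construction, and [7, 8] for versions in neighbouring models. We include proofs because our oracle differs from those of [7, 8].

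*Proposition 14:* Even with full names, estimating $W$ requires (a) $\Omega(\min\{n,1/\varepsilon^2\})$ queries and (b) $\Omega(\log L)$ queries.

*Proof of (a):* By monotonicity, assume $\varepsilon\ge n^{-1/2}$. Let the weights be independent in $\{1,2\}$, equal to $2$ with probability either $1/2$ or $1/2+20\varepsilon$. With probability at least $0.99$, $W$ is within $5\varepsilon n$ of its mean. So a correct algorithm distinguishes the two cases with constant advantage.

A query to $T$ can be simulated by reading the weights of uniform elements $i\in T$, accepting each with probability $w_i/2$. This takes at most two reads in expectation. Each weight read contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two cases. Hence $\Omega(1/\varepsilon^2)$ queries are needed.

*Proof of (b):* Let $\Gamma=2^{\sqrt L}$ and $m=\lfloor\sqrt L/2\rfloor$. Pick $t\in[m]$ uniformly. Let each weight independently be $1$ with probability $\rho=\Gamma^{-t}$, and $0$ otherwise. Since $\rho n\ge\sqrt n$, we have $W=(1\pm o(1))\rho n$ with probability $1-o(1)$, and a correct estimate then determines $t$. We show that a deterministic algorithm with $k\le\frac14\log L$ queries guesses $t$ with probability $o(1)$.

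Call a pool $T$ *small* if $\rho|T|\le\Gamma^{-1/3}$, *large* if $\rho|T|\ge\Gamma^{1/3}$, and *critical* otherwise. Each pool is critical for at most one $t$. Consider the following idealized oracle.

- On a large pool, it returns a uniform element, labelled $1$.
- On a small pool, it returns a uniform element among those of the pool already labelled $1$. If there are none, it returns a uniform element of the pool, labelled $0$.
- On a critical pool, it aborts.

Once the coins of this oracle are fixed, the run follows a binary tree of depth $k$, branching on "small or large". So at most $2^{k+1}=o(m)$ values of $t$ lead to an abort or a correct guess.

Call a completed transcript *proper* if the elements returned from large pools are distinct, and none of them lies in an earlier small pool. The idealized run violates this with probability at most $2k^2\Gamma^{-1/3}=o(1)$.

Fix $t$ and a proper transcript, and let $S$ be the set of elements returned from its large pools. Let $E$ be the event that all elements of $S$ have weight $1$, and that all other elements of its small pools have weight $0$. Then $\Pr[E]\ge\rho^{|S|}(1-k\Gamma^{-1/3})$.

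On $E$, each recorded answer from a small pool has the same probability under the real and idealized oracles. The recorded answer from a large pool $T$ has real probability $1/W_T$, and
$$\mathbb E[W_T\mid E]\le\rho|T|+k\le\rho|T|\,(1+k\Gamma^{-1/3}).$$
Apply Jensen's inequality to the convex function $\prod_i x_i^{-1}$. The factors $\rho$ cancel, and the real probability of the transcript is at least $1-o(1)$ times its idealized probability. Summing over proper transcripts that end in a wrong guess proves the claim. ∎

*Proof of Theorem 1:* The upper bound is Theorem 9. If $K\ge C_0/\varepsilon^2$, the lower bound follows from Theorem 10 and Proposition 14. Otherwise $q=O(\log L+1/\varepsilon^2)$, and Proposition 14 suffices. ∎

## VII. Conclusion

We have determined, up to constant factors and at constant confidence, how many adaptive queries weighted group testing needs for every tag length. Names are not needed for a sublogarithmic algorithm at constant accuracy, but withholding them costs an exponential increase over $\log\log n$. We have not optimized the constants, and those of Algorithm 1 are far from practical. We leave open the optimal dependence on the error probability, and the number of rounds of adaptivity needed to attain the exponent $2/3$.

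## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, no. 4, pp. 436–440, 1943.

[2] L. Stockmeyer, "The complexity of approximate counting," in *Proceedings of STOC*, 1983.

[3] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Estimating the number of defectives with group testing," in *Proceedings of ISIT*, 2016, pp. 1376–1380.

[4] J. Acharya, C. L. Canonne, and G. Kamath, "Adaptive estimation in weighted group testing," in *Proceedings of ISIT*, 2015.

[5] S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah, "On the power of conditional samples in distribution testing," in *Proceedings of ITCS*, 2013, pp. 561–580.

[6] C. L. Canonne, D. Ron, and R. A. Servedio, "Testing probability distributions using conditional samples," *SIAM J. Comput.*, vol. 44, no. 3, 2015.

[7] T. Adar, E. Fischer, and A. Levi, "Optimal mass estimation in the conditional sampling model," arXiv:2503.12518, 2025.

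[8] D. Chakraborty, G. Kumar, and K. S. Meel, "Support size estimation: The power of conditioning," arXiv:2211.11967, 2022.

[9] D. Ron and G. Tsur, "The power of an example: Hidden set size approximation using group queries and conditional sampling," arXiv:1404.5568, 2014.

[10] L. Beretta and J. Tětek, "Better sum estimation via weighted sampling," arXiv:2110.14948, 2021.

[11] P. Pradhan and S. Roy, "Distribution testing meets sum estimation," arXiv:2504.15153, 2025.

[12] H.-P. Wang, R. Gabrys, and A. Vardy, "Tropical group testing," *IEEE Trans. Inf. Theory*, 2023.

[13] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, vol. 54, no. 6, 2007.

[14] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proceedings of FOCS*, 2011.

[15] M. Dyer and A. Frieze, "Computing the volume of convex bodies: A case where randomness provably helps," *Proc. Sympos. Appl. Math.*, vol. 44, 1991.

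[16] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[17] T. Adar, "Tight simulation of a distribution using conditional samples," arXiv:2506.18444, 2025.

[18] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[19] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, no. 5, pp. 1001–1018, 1994.
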